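# Bootstrap breakdown points and the moment problem for sub-exponential distributions

Claude

*Autonomous unpublished manuscript*

Wood (2000) located the point $\lambda_n$ at which the bootstrap approximation to the tail of a sub-exponential sample mean loses relative accuracy. We determine how far this point can be moved by a method that is given the sample and also every population moment, and hence every Edgeworth coefficient. Our populations are non-negative and have the moments of a smooth, regular density whose tail is lighter than every power and heavier than some Weibull tail of index below $1/2$. For the lognormal, and for the log-Weibull of index $1<\beta\le4$, no such method increases $\lambda_n$ even by a constant factor. For the log-Weibull with $\beta>4$, and the Weibull of index $\alpha<1/2$, the moments alone determine the tail probability to within a factor $1+o(1)$ for deviations $o\{(\log n)^{\beta-2}\}$ and $o(n^{\alpha/(2-2\alpha)})$ respectively. Both ranges extend far beyond $\lambda_n$, and no estimator can enlarge them. At the edge of the log-Weibull range, the remaining ambiguity is given exactly by two theta functions.

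*Keywords:* Edgeworth expansion; lognormal distribution; lower bound; moment problem; relative error

## 1. Introduction

Much of the theory of the bootstrap rests on Edgeworth expansions, whose coefficients are functions of the population moments (Hall 1992). Wood (2000) argued that this theory should be complemented by a study of relative errors, particularly when the moment generating function does not exist. Let $X_1,\dots,X_n$ be a sample from $H$, with mean $\mu$ and variance $\sigma^2$, and write
$$p_n(y;H)=P[n^{1/2}(\bar X-\mu)>y].$$
For tails $1-H(x)\sim e^{-g(x)}$ such as the lognormal, Wood showed that the bootstrap estimate $\hat p_n(y)$ breaks down near the solution $y=\lambda_n$ of
$$y^2=2\sigma^2g(n^{1/2}y).\tag{1.1}$$

Is $\lambda_n$ a limitation of the bootstrap, or of every method? We give the competing method a large advantage: it is told all the moments of $H$. It therefore knows the entire Edgeworth series, and may sum it in any way. Some uncertainty remains, because the lognormal and the heavier Weibull distributions are not determined by their moments (Stieltjes 1894; Heyde 1963).

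The answer involves a second sequence $\omega_n$, defined by the curvature of the log-density of $\log X_1$. Under the conditions of Section 2, the bootstrap cannot be beaten if $\omega_n=O(\lambda_n)$. If $\omega_n/\lambda_n\to\infty$, the best attainable range is exactly $y=o(\omega_n)$. The second case may be unexpected. Beyond $\lambda_n$ the tail probability is produced by a single very large observation, and the moments do not fix the distribution of that observation. They do, however, fix it up to rapid oscillations, which the other $n-1$ observations smooth out.

For a single regular population, the asymptotics of $p_n$ are known from Nagaev (1969) and Rozovskii (1993); see also Denisov *et al.* (2008) and Ercolani *et al.* (2019). Huang *et al.* (2024) study the failure of empirical and bootstrap estimates of such probabilities. Mossel and Ohannessian (2015) prove that the tail of one observation beyond the sample maximum cannot be learned in relative error. These works do not prescribe all the moments. What moments say about *one* observation is the subject of the Chebyshev–Markov–Stieltjes inequalities (Akhiezer 1965; Lindsay and Basak 2000), and Cristi *et al.* (2026) give distributions with equal moments and widely separated quantiles. We know of no earlier determination of the zone in which an indeterminate moment sequence fixes the tail of a sum.

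The results are stated in Section 2 and applied to Wood's examples in Section 3. Section 4 contains auxiliary results, Section 5 the proofs of the theorems, and Section 6 a short discussion.

## 2. Main results

Throughout, $F$ is a distribution on $(0,\infty)$ with density $f$, mean $\mu$ and variance $\sigma^2$. Under $F$, the density of $\log X_1$ is $e^{-Q}$. We always assume the following.

**(Q1)** $Q\in C^3(\mathbb R)$, and $Q''$ and $Q'''$ are bounded on $(-\infty,0]$.

**(Q2)** As $u\to\infty$, $Q''(u)$ is ultimately positive, $Q'(u)\to\infty$, and $Q'''(u)/Q''(u)\to\alpha\in[0,\tfrac12)$.

For large $x=e^u$, put
$$g(x)=Q(u)+\log Q'(u),\qquad \kappa(x)=Q''(u),\qquad s(x)=x/\kappa(x).$$
Then $1-F(x)\sim e^{-g(x)}$, all moments of $F$ are finite, and $g$ and $\kappa$ are regularly varying with index $\alpha$. The cases $\alpha=0$ and $\alpha>0$ are smooth versions of Wood's conditions (F2) and (F3). Define $\lambda_n\ge1$ by (1.1), and define $\omega_n$ by
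$$s(n^{1/2}\omega_n)=n^{1/2},\qquad\text{that is,}\qquad \omega_n=\kappa(n^{1/2}\omega_n).\tag{2.1}$$
By regular variation,
$$\lambda_n=n^{\alpha/(4-2\alpha)+o(1)}=o(n^{1/6}),\qquad \omega_n=n^{\alpha/(2-2\alpha)+o(1)}=o(n^{1/2}).\tag{2.2}$$

Let $\mathscr M_k$ be the set of all distributions on $[0,\infty)$ whose first $k$ moments agree with those of $F$, and let $\mathscr M_\infty=\bigcap_k\mathscr M_k$. Members of these sets need not be smooth or satisfy any further tail condition. Our first result is the lower bound.

**Theorem 2.1.** *Fix $\gamma>1$, $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that $y_n\ge\max(\gamma\lambda_n,\varepsilon\omega_n)$.*

*(i) There are $H_n\in\mathscr M_\infty$, with $|dH_n/dF-1|\le\delta$ and $n\|H_n-F\|_{TV}\to0$, such that*
$$\liminf_{n\to\infty}\left|\frac{p_n(y_n;H_n)}{p_n(y_n;F)}-1\right|>0.$$

*(ii) Let $T_n(X_1,\dots,X_n)$ be any estimators, possibly depending on $F$. There is a fixed $H\in\mathscr M_\infty$, with $|dH/dF-1|\le\delta$, under which $T_n/p_n(y_n;H)$ does not converge to $1$ in probability.*

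The next theorem shows that this bound is sharp.

**Theorem 2.2.** *Suppose that either (a) $y_n=o(\omega_n)$, or (b) $\alpha=0$ and $y_n=\gamma\lambda_n$ for a fixed $\gamma\in(0,1)$. Then*
$$\sup_{H\in\mathscr M_n}\ \sup_{0\le y\le y_n}\left|\frac{p_n(y;H)}{p_n(y;F)}-1\right|\to0.$$
*In case (b), $p_n(y;F)$ may be replaced by $1-\Phi(y/\sigma)$.*

Call an estimator *accurate at* $y_n$ if its ratio to $p_n(y_n;H)$ tends to $1$ in probability for every $H\in\mathscr M_\infty$.

**Corollary 2.1.** *If $\omega_n=O(\lambda_n)$, the bootstrap is accurate whenever $0\le y_n\le\gamma\lambda_n$ with $\gamma<1$. No estimator is accurate if $y_n\ge\gamma\lambda_n$ with $\gamma>1$.*

*Proof.* Here $\alpha=0$, by (2.2). Theorem 2.1 of Wood (2000) implies that, when the fourth moment is finite, $\hat p_n(y)=\{1-\Phi(y/\sigma)\}\{1+o_p(1)\}$ uniformly for $0\le y\le o(n^{1/6})$. Now apply Theorems 2.2(b) and 2.1(ii). □

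Let $F_n^{\rm G}$ be the $n$-point Gauss quadrature distribution of $F$. It is computed from the first $2n-1$ moments and belongs to $\mathscr M_{2n-1}$.

**Corollary 2.2.** *If $\omega_n/\lambda_n\to\infty$, then $p_n(y_n;F_n^{\rm G})$ is accurate whenever $0\le y_n=o(\omega_n)$. No estimator is accurate if $\liminf y_n/\omega_n>0$.*

*Proof.* Apply Theorems 2.2(a) and 2.1(ii). □

When $\alpha=0$, the breakdown in Corollary 2.2 can be described exactly.

**Theorem 2.3.** *Suppose that $\alpha=0$, $\omega_n/\lambda_n\to\infty$ and $y_n/\omega_n\to\zeta_0\in(0,\infty)$. Put $q=\exp\{-\pi^2\sigma^2/(2\zeta_0^2)\}$. Then*
$$\sup_{H\in\mathscr M_\infty}\frac{p_n(y_n;H)}{p_n(y_n;F)}\to\sum_{j\in\mathbb Z}q^{j^2},\qquad \inf_{H\in\mathscr M_\infty}\frac{p_n(y_n;H)}{p_n(y_n;F)}\to\sum_{j\in\mathbb Z}(-1)^jq^{j^2}.$$

**Remark 2.1.** Lemma 4.3 shows that, when $\kappa(x)$ is large, the moments determine the distribution near $x$ down to a resolution of order $s(x)$. Equation (2.1) equates this resolution with $n^{1/2}$, the order of the fluctuations contributed by the remaining observations.

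**Remark 2.2.** Theorem 2.1 places no upper limit on $y_n$. Thus no method becomes accurate again further out in the tail; compare Remark 2.4 of Wood (2000).

## 3. Examples

### 3.1. The lognormal case

If $\log X_1$ is $N(0,\tau^2)$, then $Q''=\tau^{-2}$ and $\alpha=0$. Hence
$$\lambda_n\sim\frac{\sigma}{2\tau}\log n,\qquad\omega_n=\tau^{-2}.$$
By Corollary 2.1, Wood's breakdown point cannot be improved, even in its constant.

### 3.2. The Weibull case

If $1-F(x)=\exp(-cx^\alpha)$ with $0<\alpha<\frac12$, then $Q''(u)=c\alpha^2e^{\alpha u}$, and
$$\lambda_n\sim(2c\sigma^2)^{1/(2-\alpha)}n^{\alpha/(4-2\alpha)},\qquad \omega_n=(c\alpha^2)^{1/(1-\alpha)}n^{\alpha/(2-2\alpha)}.$$
Corollary 2.2 applies. For $\alpha=1/3$, for example, the bootstrap fails at order $n^{1/10}$, while the moments suffice for $y=o(n^{1/4})$. For $\alpha\ge\frac12$, Carleman's criterion gives $\mathscr M_\infty=\{F\}$, so the moments determine $p_n(y;F)$ for every $y$.

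### 3.3. The log-Weibull case

Let $X_1=e^W-1$, where $P[W>w]=\exp(-cw^\beta)$ and $\beta>1$. Subtracting $1$ makes the support $[0,\infty)$ and does not change $p_n$. With $w=\log(1+e^u)$,
$$Q(u)=cw^\beta-(\beta-1)\log w+\log(1+e^{-u})-\log(c\beta).$$
Conditions (Q1) and (Q2) hold with $\alpha=0$, and
$$\lambda_n\sim\sigma(2c)^{1/2}(\tfrac12\log n)^{\beta/2},\qquad\omega_n\sim c\beta(\beta-1)(\tfrac12\log n)^{\beta-2}.$$
There is therefore a transition at $\beta=4$. Corollary 2.1 applies for $\beta\le4$, while Corollary 2.2 and Theorem 2.3 apply for $\beta>4$.

In the latter case $\omega_n$ lies strictly between the two classical scales of the problem. These are $(\log n)^{\beta/2}$, where the normal approximation fails, and $(\log n)^{\beta-1}$, beyond which $p_n(y;F)\sim n\{1-F(n^{1/2}y)\}$.

## 4. Auxiliary results

Write $\bar H=1-H$ and $\mu_k=\int x^k\,dF$. From now on, $c$ and $C$ are positive constants that do not depend on $n$ or $H$.

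By l'Hôpital's rule, $Q''/Q'$ and $Q'/Q$ tend to $\alpha$. Hence $xg'(x)\sim Q'(\log x)$ and $x^2g''(x)\sim(\alpha-1)Q'(\log x)$. Fix $\alpha'\in(\alpha,\frac12)$. We can choose $x_0=e^{u_0}>1$ so that the following hold for $x=e^u\ge x_0$:

- $g$ is positive, increasing and concave, $g'\le1$, and $x^{-1/2}g(x)$ is decreasing;
- $f$ is log-convex, $f\le e^{-g}$, and $s$ is increasing;
- $0<Q''<Q'$, $|Q'''|\le\alpha'Q''$, and $2\le Q'(u)\le x^{1/2}$.

For $x_0\le x\le x'$, concavity gives $g(x+x')-g(x')\le g(2x)-g(x)\le g(x)/2$. Thus
$$g(x)+g(x')\ge g(x+x')+\tfrac12g(\min(x,x'))\qquad(x,x'\ge x_0).\tag{4.1}$$
Since $\bar F(x_0)>0$, we also have
$$\int x^p\,dF\le C\int_{x_0}^\infty x^p\,dF\qquad\text{for all }p\ge0.\tag{4.2}$$
Finally, $Q$ is bounded below. Indeed, for $u\le u_0$, (Q1) gives $Q\le Q(u)+C$ on a unit interval to one side of $u$, and $\int e^{-Q}=1$.

**Lemma 4.1.** *If $H\in\mathscr M_n$ and $x_0\le x\le n^2$, then $\bar H(x)\le Cx^3e^{-g(x)}$.*

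*Proof.* Put $u=\log x$ and $k=\lfloor Q'(u)\rfloor-1\le n$. Markov's inequality, (4.2) and the convexity of $Q$ on $[u_0,\infty)$ give
$$\bar H(x)\le C\int_{u_0}^\infty e^{k(v-u)-Q(v)}dv\le Ce^{-Q(u)}\int_0^\infty e^{-\{Q'(u)-k\}(v-u)}dv\le Cx^2e^{-Q(u)}.$$
Now use $e^{-Q(u)}=Q'(u)e^{-g(x)}$. □

The next lemma is the key to the positive results. As in the classical uniqueness theorems of Carlson and Müntz, it uses the fact that a difference of Mellin transforms vanishes at the integers.

**Lemma 4.2.** *Suppose that $k=Q'(u)$ is an integer and $e^u\le n$, and write $\kappa=Q''(u)$. For $H\in\mathscr M_n$, let $\tilde H$ be the law of $\log x-u$ under $x^k\,dH(x)/\mu_k$. The following hold when $u$ and $\kappa$ are sufficiently large.*

*(i) $\mu_k\asymp\kappa^{-1/2}e^{ku-Q(u)}$, and the density of $\tilde F$ is at most $C\kappa^{1/2}$.*

*(ii) $|\tilde H(I)-\tilde F(I)|\le C\kappa^{-1/2}$ for every interval $I$.*

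*(iii) If $\alpha=0$ and $\rho\in(0,1)$ is fixed, the characteristic functions of $\tilde H$ and $\tilde F$ differ by at most $e^{-c\kappa}$ on $[-\rho\pi\kappa,\rho\pi\kappa]$, where $c=c(\rho)$.*

*Proof.* Put $D(v)=Q(u+v)-Q(u)-kv$. For $|v|\le1$ we have $\kappa/2\le D''\le2\kappa$, and so $\kappa v^2/4\le D(v)\le\kappa v^2$. By convexity, $D(v)\ge\kappa|v|/4$ when $|v|\ge1$ and $u+v\ge u_0$. Together with (4.2), this gives the estimate of $\mu_k$, and the density bound for $u+v\ge u_0$. For smaller $v$, the density is at most $Ce^{ku_0}/\mu_k\le C$. This proves (i).

Let $L_H(z)=\int e^{zv}d\tilde H(v)$ and $\Delta=L_H-L_F$. Then $\Delta(j)=0$ for all integers $|j|<k$. The same estimates give $L_F(\xi)\le Ce^{\xi^2/\kappa}$ for real $|\xi|\le\kappa/8$. Take $M=\lfloor\kappa/40\rfloor$. For $|z|\le5M$,
$$|L_H(z)|\le L_H(5M)+L_H(-5M)\le Ce^{25M^2/\kappa}\le Ce^{5M/8}.$$
Apply the maximum principle on this disc to $\Delta(z)/\prod_{|j|\le M}(z-j)$. For $|z|\le M$ we obtain
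$$|\Delta(z)|\le C|z|e^{5M/8}4^{-M}\le C|z|e^{-M/2}.$$
Esseen's inequality (Feller 1971, Section XVI.3) now bounds the Kolmogorov distance between $\tilde H$ and $\tilde F$ by
$$C\int_{-M}^M\frac{|\Delta(i\xi)|}{|\xi|}\,d\xi+\frac{C\kappa^{1/2}}M\le C\kappa^{-1/2}.$$
This proves (ii).

For (iii), put $\eta=(1-\rho)^2/2$ and $A=\pi\eta^{-1/2}$. Since $\alpha=0$, we have $k/\kappa\to\infty$, and $D''/\kappa\to1$ uniformly on compact sets. Using convexity outside a large compact set, as before, we get $L_F(\xi)\le\exp\{\xi^2/(2\kappa)+o(\kappa)\}$ for real $|\xi|\le A\kappa+2$. Bounding $|L_H(z)|$ by the sum of its values at the two integers adjacent to $\operatorname{Re}z$ gives
$$|\Delta(z)|\le\exp\{(\operatorname{Re}z)^2/(2\kappa)+o(\kappa)\},\qquad|\operatorname{Re}z|\le A\kappa+1.$$
Consider the analytic function
$$\Delta(z)\exp\{-(1+\eta)z^2/(2\kappa)\}/\sin\pi z$$
on the rectangle with horizontal sides $\operatorname{Im}z=\pm\pi\kappa$ and vertical sides at the half-integers nearest to $\pm A\kappa$. On the boundary, $|\sin\pi z|\ge ce^{\pi|\operatorname{Im}z|}$. The function therefore has modulus at most $\exp\{-(1-\eta)\pi^2\kappa/2+o(\kappa)\}$ on all four sides, and hence inside. For real $|\xi|\le\rho\pi\kappa$, this yields
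$$|\Delta(i\xi)|\le\exp\{-(\pi\kappa-|\xi|)^2/(2\kappa)+\eta\pi^2\kappa/2+o(\kappa)\}\le e^{-c\kappa}.\qquad\square$$

**Lemma 4.3.** *For $H\in\mathscr M_n$, define $dm=dH/f$ on $(0,\infty)$, and put $\ell(x)=x\kappa(x)^{-1/2}$. If $x\le n$, and $x$ and $\kappa(x)$ are sufficiently large, then*
$$\big|m(I)-|I|\big|\le Cs(x)\qquad\text{for every interval }I\subset[x,x+\ell(x)].$$

*Proof.* Choose $u\in[\log x-2/\kappa(x),\log x]$ with $Q'(u)$ an integer. In the variable $v$ of Lemma 4.2, we have $dm=w\,d\tilde H$, where
$$w(v)=\mu_ke^{Q(u)-ku}e^{u+v+D(v)}.\tag{4.3}$$
When $H=F$, the measure $m$ is Lebesgue measure. On the relevant range, $0\le v\le C\kappa^{-1/2}$, the function $w$ is increasing and at most $Cx\kappa^{-1/2}$. Integrate by parts and use Lemma 4.2(ii). □

We now turn to sums. Put
$$t=n^{1/2}y,\qquad a=n^{1/2}\lambda_n,\qquad B=a/256,$$
$$\Psi(r)=1-\Phi\{r/(\sigma n^{1/2})\},\qquad\psi(r)=e^{-g(\max(r,B))},$$
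and
$$A(H)=\Psi(t)+n\int_{(B,\infty)}\Psi(t-x)\,dH(x).$$
Note that $g(B)\ge g(a)/16$, that $g(B)/\log n\to\infty$, and that $A(F)\ge cn\psi(t)$.

Approximations of the following kind are due to Nagaev (1969) and Rozovskii (1993). We include a proof because we need uniformity over irregular $H$.

**Proposition 4.1.** *Fix $K$. Uniformly over $y\ge0$ and $H\in\mathscr M_8$ satisfying*
$$\bar H(x)\le K\min(x,n)^3e^{-g(x)}\qquad(x_0\le x\le t+n\mu),\tag{4.4}$$
*we have $p_n(y;H)=\{1+o(1)\}A(H)+o\{A(F)\}$.*

*Proof.* For $j=n-1,n$, let
$$W_j(r)=P\Big[\sum_{i\le j}(X_i-\mu)>r,\ \max_{i\le j}X_i\le B\Big].$$
We first show that
$$W_j(r)\sim\Psi(r)\quad(r\le3a+\mu),\qquad W_j(r)+\Psi(r)\le C\psi(r)\quad(r\ge3a).\tag{4.5}$$

Put $\theta_0=4a/(\sigma^2n)=8g(a)/a$. Then $\theta_0x\le g(x)/2$ on $[x_0,B]$, and $n\theta_0^3\to0$ by (2.2). By (4.4), $\mathrm E[(1+X_1)^3e^{\theta_0X_1};X_1\le B]$ is bounded. The eighth moment gives $\mathrm E[(1+X_1)^2;X_1>B]=O(n^{-3})$. Hence, for $0\le\theta\le\theta_0$,
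$$M(\theta):=\mathrm E[e^{\theta(X_1-\mu)};X_1\le B]=1+\tfrac12\sigma^2\theta^2+O(\theta^3+n^{-3}).$$
The corresponding tilted law of $X_1-\mu$ has mean $\sigma^2\theta+O(\theta^2+n^{-3})$, variance $\sigma^2+o(1)$, and bounded third absolute moment.

For $n^{1/2}\le r\le3a+\mu$, choose $\theta\le\theta_0$ so that the tilted mean is $r/j$. The Berry–Esseen theorem gives
$$W_j(r)=M(\theta)^je^{-\theta r}\big[e^{z^2/2}\{1-\Phi(z)\}+O(n^{-1/2})\big],\qquad z\sim r/(\sigma n^{1/2}).$$
Here $M(\theta)^je^{-\theta r}\sim e^{-r^2/(2\sigma^2n)}$, so $W_j(r)\sim\Psi(r)$. For $r\le n^{1/2}$, use Berry–Esseen directly, with $n\bar H(B)\to0$. For $r\ge3a$, Chernoff's bound at $\theta_0$ gives
$$W_j(r)+\Psi(r)\le Ce^{-\theta_0(r-2a)}\le Ce^{-g(a)r/a}\le Ce^{-g(r)}.$$
This proves (4.5).

Next we claim that, for some $\varepsilon_n$ tending to zero faster than every power of $n$,
$$\int_{(B,\infty)}\psi(r-x)\,dH(x)\le\varepsilon_n\psi(r)\qquad(r\le t+n\mu).\tag{4.6}$$
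If $r\le2B$, the integral is at most $Kn^3e^{-2g(B)}$, and (4.1) applies. Suppose $r>2B$. The integrand is non-decreasing, and is constant for $x\ge r-B$. By (4.4), we may therefore replace $dH$ by $Kn^3g'e^{-g}dx$. Splitting the integral at $r-B$ and using (4.1) gives the bound
$$Kn^3e^{-g(r)}\Big\{2\int_B^\infty e^{-g(x)/2}dx+e^{-g(B)/2}\Big\},$$
which proves (4.6).

Now classify samples by the number $l$ of observations exceeding $B$. The terms $l=0$ and $l=1$ contribute
$$W_n(t)+n\int_{(B,\infty)}W_{n-1}(t+\mu-x)\,dH(x).$$
We have $\Psi(r+\mu)\sim\Psi(r)$ uniformly for $r\le3a$. By (4.5) and (4.6), this contribution is therefore $\{1+o(1)\}A(H)+O\{\psi(t)\}$, and $\psi(t)=o\{A(F)\}$.

Let $l\ge2$. By (4.6) and induction, the $l$-fold convolution of $H$ restricted to $(B,\infty)$ has tail at most $Kn^3\varepsilon_n^{l-1}\psi(r)$ for $r\le t+n\mu$. Let $V_j$ be the $j$-fold convolution of $H$ restricted to $[0,B]$. The observations are non-negative, $\psi$ is non-increasing, and $H(B)^n\to1$. Hence
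$$\begin{aligned}\int\psi(t+n\mu-v)\,dV_{n-l}(v)&\le2\int\psi(t+n\mu-v)\,dV_{n-1}(v)\\&\le C\int_B^\infty W_{n-1}(t+\mu-x)\,dF(x)\le CA(F).\end{aligned}$$
The last step uses (4.5), and (4.6) for $F$. The terms $l\ge2$ thus total at most $Cn^3A(F)\sum_{l\ge2}n^l\varepsilon_n^{l-1}=o\{A(F)\}$. □

The next lemma provides moment-preserving perturbations concentrated near a chosen point. It is a localized form of Krein's outer-function construction; see Akhiezer (1965) and Slud (1993). Define
$$\chi(u)=\frac1{2\pi}\int_0^\infty\frac{Q(u+v)-Q(u-v)}{\sinh(v/2)}\,dv,\qquad\vartheta(v)=\arctan\sinh(v/2).$$

**Lemma 4.4.** *For $r>0$ and integers $k\ge6$ and $l\ge0$, put $v=\log(x/r)$ and*
$$h_{k,l}(x)=\operatorname{sech}^k(v/2)\,\sin\{\chi(\log x)+(k+l)\vartheta(v)-l\pi/2\}.$$
*Then $\int x^jh_{k,l}\,dF=0$ for every integer $j\ge0$, and $\int|h_{k,l}|\,dF\le64\mu_3r^{-3}$.*

*For $u\ge u_0$, we have $|\chi'(u)|+|\chi''(u)|\le C\{1+Q''(u)\}$. If $\alpha=0$, and $u\to\infty$ with $Q''(u)\to\infty$, then $\chi'(u)\sim\pi Q''(u)$ and $\chi''(u)=o\{Q''(u)\}$.*

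*Proof.* For $u\ge u_0$ and all real $v$,
$$|Q''(u+v)|+|Q'''(u+v)|\le C\{1+Q''(u)\}e^{\alpha'|v|}.$$
Since $\alpha'<\frac12$, we may differentiate $\chi$ twice under the integral sign. The assertions about $\chi$ follow by dominated convergence, using $\int_0^\infty v/\sinh(v/2)\,dv=\pi^2$.

On the strip $|\operatorname{Im}z|<\pi$, set
$$\Omega(z)=\frac1{2\pi}\int_{\mathbb R}\frac{Q(v)\,dv}{\cosh\{(z-v)/2\}},\qquad b(z)=\frac{\tanh^l\{(z-\log r)/4\}}{[1+\cosh\{(z-\log r)/2\}]^k}.$$
Both functions are analytic, and real on $\mathbb R$. By the Plemelj formula, $\Omega$ extends continuously to the boundary, with $\Omega(u+i\pi)=Q(u)+i\chi(u)$. Directly, with $v=u-\log r$,
$$b(u+i\pi)=i^l\operatorname{sech}^k(v/2)e^{-i(k+l)\vartheta(v)}.$$

The real part of the kernel defining $\Omega$ is a probability density symmetric about $\operatorname{Re}z$. Since $Q(v)\ge jv-C_j$ on $\mathbb R$, the function $e^{jz-\Omega(z)}$ is bounded on the strip. Also, $b$ decays exponentially at both ends. By Cauchy's theorem, the integral of $e^{jz-\Omega(z)}b(z)$ along $\mathbb R+i\pi$ equals its integral along $\mathbb R$, which is real. As $e^{ij\pi}$ is real, taking imaginary parts gives $\int x^jh_{k,l}\,dF=0$. Finally, $|h_{k,l}(x)|\le64(x/r)^3$. □

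Put $J(x)=\Psi(t-x)f(x)$, and let $X^\circ$ have density proportional to $J$ on $(B,\infty)$. This variable represents the single large observation.

**Lemma 4.5.** *Suppose that $y=y_n\ge\gamma\lambda_n$ with $\gamma>1$. If $\alpha>0$, suppose also that $y/\lambda_n\to\infty$. Then there are $r_n\sim t$ such that*
$$\log(X^\circ/r_n)=\sigma N_n/y+E_n/Q'(\log t),\tag{4.7}$$
*where $(N_n,E_n)$ converges in law to a pair of independent standard normal and standard exponential variables. Moreover, uniformly over $H\in\mathscr M_\infty$ with $dH/dF=1+h$ and $|h|$ bounded by a fixed constant,*
$$p_n(y;H)/p_n(y;F)=1+\mathrm Eh(X^\circ)+o(1).\tag{4.8}$$

*Proof.* Put $\Gamma=t^2/\{2\sigma^2ng(t)\}$. Then $\Gamma\ge(t/a)^{3/2}\ge\gamma^{3/2}$, so $\Psi(t)=o\{\bar F(t)\}$. Proposition 4.1 now gives (4.8).

Take independent $R\sim N(t,\sigma^2n)$ and $X\sim F$, and condition on $X>\max(R,B)$. This event has probability at least $\bar F(t)/2$, and under it $X$ has the law of $X^\circ$.

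Fix $\eta>0$, and choose $\eta'\in(0,1)$ with $(1-\eta')^2\gamma^{3/2}>1$. The part of the event on which $|R-t|>\eta t$ has probability at most
$$e^{-(1-\eta')^2\Gamma g(t)}+Ce^{-\eta^2\Gamma g(t)-g(\eta't)}.$$
This is $o\{\bar F(t)\}$, because either $g$ is slowly varying or $\Gamma\to\infty$. Thus $R/t\to1$ in conditional probability.

On $[t/2,2t]$, the conditional density of $R$ is proportional to
$$\{1+o(1)\}\exp\{-(t-r)^2/(2\sigma^2n)-g(r)\}.$$
We have $nQ'(\log t)/t^2=\{\alpha+o(1)\}/(2\sigma^2\Gamma)\to0$. The exponent therefore has second derivative $-\{1+o(1)\}/(\sigma^2n)$, and its maximizer $r_n$ satisfies $r_n\sim t$. It follows that $(R-r_n)/(\sigma n^{1/2})$ is asymptotically standard normal. Finally, since $xg'(x)\sim Q'(\log x)$, the variable $Q'(\log t)\log(X/R)$ is asymptotically standard exponential given any value $R\sim t$. This proves (4.7). □

## 5. Proofs of theorems

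**Proof of Theorem 2.1.** If $\alpha>0$, then $y_n/\lambda_n\to\infty$ by (2.2), so Lemma 4.5 applies in all cases. Since $y=y_n\ge\varepsilon\omega_n$, we have $s(t)\ge cn^{1/2}$, that is, $\kappa(t)=O(y)$. Also $\kappa(t)\le Q'(\log t)$. By (4.7), Lemma 4.4 and Taylor's theorem,
$$\chi(\log X^\circ)=\chi(\log r_n)+b_nN_n+b_n'E_n+o_p(1),$$
where the real sequences $b_n$ and $b_n'$ are bounded. Consequently
$$|\mathrm Ee^{i\chi(\log X^\circ)}|=e^{-b_n^2/2}(1+b_n'^2)^{-1/2}+o(1)$$
is bounded away from zero.

Take $r=r_n$ in Lemma 4.4. Since $X^\circ/r_n\to1$ in probability,
$$h_{6,0}(X^\circ)=\sin\chi(\log X^\circ)+o_p(1),\qquad h_{6,1}(X^\circ)=-\cos\chi(\log X^\circ)+o_p(1).$$
So, for large $n$, one of these two functions, say $h_n$, satisfies $|\mathrm Eh_n(X^\circ)|\ge c_0>0$. Also $|h_n|\le1$ and $n\int|h_n|\,dF\to0$. Part (i) follows from (4.8) with $dH_n=(1+\delta h_n)dF$.

For (ii), let $\mathscr H_0$ consist of the functions $h$ such that $\sup|h|<\delta$, $h(x)\to0$ as $x\to\infty$, and $\int x^jh\,dF=0$ for all $j\ge0$. Let $\mathscr H$ be its closure in $L^1(F)$. For each $h\in\mathscr H$, we have $|h|\le\delta$, and $F_h=(1+h)F$ belongs to $\mathscr M_\infty$.

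Put $\eta=\delta c_0/10$. Let $\mathscr C_N$ be the set of $h\in\mathscr H$ such that
$$P_{F_h}\big[e^{-\eta}\le T_n/p_n(y_n;F_h)\le e^\eta\big]\ge\tfrac23\qquad\text{for all }n\ge N.\tag{5.1}$$
Each $\mathscr C_N$ is closed. If (ii) were false, these sets would cover $\mathscr H$. By Baire's theorem, some $\mathscr C_N$ would then contain a neighbourhood in $\mathscr H$ of a point $h\in\mathscr H_0$.

Each $h_n$ vanishes at infinity, and $h_n\to0$ uniformly on bounded sets. For large $n$, the function $h'=h+\delta h_n/2$ therefore lies in $\mathscr H_0$, and hence in $\mathscr C_N$. By (4.8), the logarithms of $p_n(y_n;F_h)$ and $p_n(y_n;F_{h'})$ differ by at least $\delta c_0/4-o(1)>2\eta$. The events in (5.1) for $h$ and $h'$ are thus disjoint. Each has probability at least $2/3$ under its own law, yet the total variation distance between the two laws of the sample tends to zero. This is a contradiction. □

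**Proof of Theorem 2.2.** By (2.2), we have $4t\le n$ for large $n$. Lemma 4.1 then shows that Proposition 4.1 applies to every $H\in\mathscr M_n$. Moreover,
$$0\le A(H)-\Psi(t)\le n\bar H(B)\le e^{-\{1-o(1)\}g(B)}.$$
This is $o\{\Psi(t)\}$ if $t\le B$. In case (b) it is also $o\{\Psi(t)\}$ for $t\le\gamma a$, because $g(B)\sim g(a)$. It remains to prove that $A(H)\sim A(F)$ when $B\le t\le n^{1/2}y_n$ and $y_n=o(\omega_n)$.

In this range $s(4t)=o(n^{1/2})$, and $\kappa(x)\ge B/s(4t)\to\infty$ uniformly on $[B,4t]$. Choose $e^u\in[2t,3t]$ with $Q'(u)$ an integer. Markov's inequality, Lemma 4.2(i) and convexity give
$$\bar H(3t)\le Ce^{-Q(u)}\le Ce^{-g(t)}Q'(\log t)\,2^{-Q'(\log t)}=o\{\bar F(t)\}.\tag{5.2}$$

Starting at $B$, cover $(B,3t]$ by consecutive blocks $I=(x,x+\ell(x)]$. On each block, Lemma 4.3 and integration by parts give
$$\Big|\int_IJ\,dm-\int_IJ\,dx\Big|\le Cs(x)\Big\{\frac1{\ell(x)}\int_IJ+\int_I|J'|\Big\}.$$
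Here $s(x)/\ell(x)=\kappa(x)^{-1/2}\to0$. Summing over the blocks and using (5.2), we find that
$$|A(H)-A(F)|\le o\{A(F)\}+Cn\,s(4t)\int_B^\infty|J'|.\tag{5.3}$$

Since $f$ is log-convex and $\{\log(1-\Phi)\}''\ge-1$,
$$(\log J)''\ge-1/(\sigma^2n)\qquad\text{on }(B,\infty).\tag{5.4}$$
With $d=\sigma n^{1/2}$, this implies
$$J(x+d)\ge J(x)\exp\{dJ'(x)/J(x)-\tfrac12\}\ge e^{-1/2}d\max\{J'(x),0\}.$$
As $J$ vanishes at infinity, we conclude that
$$\int_B^\infty|J'|=J(B)+2\int_B^\infty\max(J',0)\le J(B)+Cn^{-1/2}\int_B^\infty J.\tag{5.5}$$

Finally, we bound $J(B)$. If $t\ge4a$, then (4.5) and (4.1) give $J(B)\le Ce^{-g(t)-g(B)/2}$. If $B\le t\le4a$, we use the fact that the standard normal hazard rate at $z\ge0$ is at most $1+z$. This gives
$$J(B)\le\Psi(t)\exp\{\theta_0B+B/d-g(B)\}\le\Psi(t)e^{-g(B)/3},$$
because $\theta_0B\le g(B)/2$ and $B/d=O\{g(B)^{1/2}\}$. In either case $n^{3/2}J(B)=o\{A(F)\}$. Substituting (5.5) into (5.3) now yields
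$$|A(H)/A(F)-1|\le o(1)+Cn^{-1/2}s(4t)\to0.\qquad\square$$

**Proof of Theorem 2.3.** Put $T=\pi\sigma/\zeta_0$, so that $q=e^{-T^2/2}$. Here $\kappa=\kappa(t)\sim\omega_n\to\infty$, $s(t)\asymp n^{1/2}$, and $Q'(\log t)/y\to\infty$. By (4.7), the variable $(X^\circ-r_n)/(\sigma n^{1/2})$ is asymptotically standard normal. Let $j_n$ be its density, and let $\phi=\Phi'$.

*The limits cannot be exceeded.* By (5.4), $e^{z^2/2}j_n(z)$ is convex, so the weak convergence implies that $j_n\to\phi$ locally uniformly. Inequality (5.4) also gives
$$j_n(z)\le C\int_{z-1}^{z+1}j_n\tag{5.6}$$
whenever $[z-1,z+1]$ lies in the support of $j_n$.

Take any sequence $H=H_n\in\mathscr M_\infty$. In $A(H)$, the term $\Psi(t)$ and the range $x\le t/2$ are negligible relative to $A(F)$, because $t/a\to\infty$. The range $x>3t$ is negligible by the argument for (5.2). Let $m_n$ be the image of $m/(\sigma n^{1/2})$, restricted to $(t/2,3t]$, under the map $x\mapsto(x-r_n)/(\sigma n^{1/2})$. By Lemma 4.3, $m_n$ has uniformly bounded mass on unit intervals. Pass to a subsequence along which $m_n$ converges vaguely to some $m_\infty$. By Proposition 4.1, with (5.6) controlling large $|z|$,
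$$p_n(y_n;H_n)/p_n(y_n;F)\to\int\phi\,dm_\infty.$$

Choose $u=\log r_n+O(1/\kappa)$ with $Q'(u)$ an integer, and let $w$ be as in (4.3). Let $\tilde m_n$ be the image of $w(0)\tilde H/(\sigma n^{1/2})$ under
$$v\mapsto r_n(u+v-\log r_n)/(\sigma n^{1/2}).$$
Since $w(v)/w(0)\to1$ for $v=O(1/\kappa)$, the measures $\tilde m_n$ also converge vaguely to $m_\infty$. Their total mass is $O(\kappa^{1/2})$. By Lemma 4.2(i) and (ii), their mass on unit intervals is uniformly bounded. The same construction applied to $F$ has Lebesgue measure as its limit.

Let $b$ be continuous and integrable, with Fourier transform supported in $[-T',T']$, where $T'<T$. Then $b'$ is integrable, so $\sum_j\sup_{[j,j+1]}|b|<\infty$, and we may pass to the vague limits. Fourier inversion and Lemma 4.2(iii) give
$$\int b\,dm_\infty=\int b(z)\,dz.$$

We now use the extremal functions of Carneiro *et al.* (2013). After rescaling, their result provides, for each $T'>0$, real functions $b_\pm$ of this kind with
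$$b_-\le\phi\le b_+,\qquad\int b_\pm=\sum_{j\in\mathbb Z}(\pm1)^je^{-T'^2j^2/2}.$$
Letting $T'\uparrow T$ places $\int\phi\,dm_\infty$ between the two sums in the theorem.

*The limits are attained.* By Lemma 4.4, we can choose integers $k=o(\kappa)$ such that
$$\kappa^{2/3}+\sup_{|v|\le1}|\chi''(\log r_n+v)|=o(k).$$
Put $\nu=\chi'(\log r_n)+k/2\sim\pi\kappa$. For fixed $j\ge1$, let $l=\lfloor2(j-1)\nu\rfloor$, and take $r=r_n$ in Lemma 4.4.

We have $\vartheta(v)=v/2+O(|v|^3)$. For $v=O(k^{-1/2})$, the phase of $h_{k,l}$ is therefore a constant plus $j\nu v+o(1)$. The same holds for $h_{k,l+1}$, with the constant shifted by $\pi/2$. When $k^{1/2}|v|\to\infty$, the factor $\operatorname{sech}^k(v/2)$ tends to zero. Hence a linear combination of these two functions, with bounded coefficients, equals
$$\operatorname{sech}^k(v/2)\cos(j\nu v)+o(1)$$
uniformly in $v$.

Fix $\rho\in(-1,1)$. The Poisson kernel is strictly positive, so for large fixed $L$ the polynomial $P(z)=2\sum_{j=1}^L\rho^j\cos jz$ has minimum greater than $-1$. Combining the functions above gives a uniformly bounded $h$, orthogonal under $F$ to all polynomials, with
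$$h=\operatorname{sech}^k(v/2)P(\nu v)+o(1).$$
Thus $(1+h)F\in\mathscr M_\infty$ for large $n$.

At $x=X^\circ$, we have $kv^2\to0$ in probability, and $\nu v$ converges in law to $N(0,T^2)$. By (4.8), the ratio of tail probabilities converges to $1+2\sum_{j=1}^L\rho^jq^{j^2}$. Let $L\to\infty$ and then $\rho\to\pm1$. □

## 6. Discussion

For the lognormal, the breakdown found by Wood is forced by a lack of information. Beyond $\lambda_n$ there are populations that have the same Edgeworth series and cannot be told apart from the sample, but whose tail probabilities are not asymptotically equal. For the lighter tails covered by Corollary 2.2, the Edgeworth coefficients determine the tail probability well into the zone governed by one large observation.

The improvement in Corollary 2.2 uses exact population moments, and we make no claim for the version that uses sample moments. We have not treated the window $y=\{1+o(1)\}\lambda_n$ in Corollary 2.1, or the analogue of Theorem 2.3 for $\alpha>0$.
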